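\documentclass[11pt,eqsecnum,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bL}{\overline{\mathcal{L}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\mathrm{osc}_h}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Target Smoothness Selects the Scaling Strategy:\\ Gradient Flow for Shallow ReLU Networks on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yaida's family of hyperparameter scaling strategies runs from the neural-tangent scaling at $s=0$ to the maximal-update scaling at $s=1$. We determine which member is best on a natural class of tasks. The model is a bias-free one-hidden-layer ReLU network trained by gradient flow on the population square loss. The inputs are uniform on the $d$-sphere, $d\geq3$, and the target is a fixed draw of an even Gaussian field of smoothness $\nu\in[\frac32,\frac{d+1}2)$. We first derive a three-term learning curve with matching upper and lower bounds, over an explicit polynomial range of times. For $\nu>\frac{d-1}{2}$, we then prove that $s^\star=(2\nu-3)/d$ is the only strategy whose time-averaged loss attains the best exponent in compute, measured as width times training time. This holds for all positive width-independent hyperparameters. Every $s\in[0,1)$ is the unique winner on some such task, and the maximal-update scaling loses by a power law on all of them.
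\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A hyperparameter scaling strategy says how initialization variances and learning rates should change when a network is made larger. Anyone who trains a sequence of growing models has to commit to one, and would like to know whether the choice affects the exponent of the resulting scaling law~\cite{kaplan,hoffmann}.

Theory offers the neural-tangent (NT) scaling~\cite{jacot}, the mean-field or maximal-update (MU) scaling~\cite{mei,chizatbach,yanghu}, and a one-parameter family that joins them~\cite{yanghu,yaida}. Yaida~\cite{yaida} labels this family by $s\in[0,1]$ and identifies $\gamma=L/n^{1-s}$, for depth $L$ and width $n$, as the coupling that controls representation learning. At fixed depth, only the MU scaling keeps this coupling from vanishing, which is the usual argument in its favor. Yaida leaves open when and why one strategy outperforms another, and suggests that none is best for every problem.\footnote{Geiger et al.~\cite{geiger} found empirically that the lazy regime can beat the feature-learning regime. Yeom et al.~\cite{yeom} find an intermediate optimal feature-learning strength in classification. Closest to our setting, Petrini et al.~\cite{petrini} use shallow ReLU networks and Gaussian targets on the sphere, and give scaling arguments that lazy interpolants can have the better exponent in the sample size. They compare the end points of training in the two extreme regimes. We follow the training of a finite network for every $s$.}

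Here we prove that suggestion, with a formula for the winner, for bias-free one-hidden-layer ReLU networks trained by gradient flow on the population square loss. Each task is fixed as the model grows.

In \S\ref{sec:review} we review the family and define the tasks. The inputs are uniform on the $d$-sphere, $d\geq3$, and the target is a typical even function of smoothness $\nu\in[\frac32,\frac{d+1}2)$. In \S\ref{sec:weak} we show that by time $t$ the network has resolved frequencies up to $K=t^{1/(d+1)}$, until $K$ approaches one of two scales. The first is $n^{1/d}$, the inverse spacing between neurons. The second, $\Lambda$, is where the running coupling $\gamma K^{d+3-2\nu}$ reaches one. In \S\ref{sec:strong} we show that both obstructions are real. Together these results give the loss, up to factors $n^{o(1)}$ and for $1\leq t\leq\min\{n^{1+1/d-o(1)},\Lambda^{d+3}\}$, as
\be\label{eq:main}
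\cL(t)\approx t^{-\frac{2\nu}{d+1}}+n^{-s}\,t^{-\frac{3}{d+1}}+\gamma^{\frac{2\nu}{d+3-2\nu}}\, .
\ee
The first term is the unresolved part of the target. The second is what remains of the random initial output, and it falls with $s$. The third is a plateau caused by strong coupling, and it rises with $s$. At the resolution limit of the network, the three balance only for
\be\label{eq:sstar}
s^\star\equiv\frac{2\nu-3}{d}\, .
\ee

In \S\ref{sec:rank} we rank the strategies by their time-averaged loss, allowing each one to choose its own width and training time. For $\nu>\frac{d-1}{2}$, the strategy $s^\star$ has a strictly better exponent in compute than every other, including the MU scaling. It also attains, up to $n^{o(1)}$, the smallest loss possible for any width-$n$ network with polynomially bounded weights. By varying the task, we can make $s^\star$ any number in $[0,1)$. Appendix~\ref{app} proves four auxiliary lemmas.

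\section{Review and Tasks of Given Smoothness}\label{sec:review}
Inputs $x$ are uniform on the unit sphere $\mathbb{S}^d\subset\mathbb{R}^{n_0}$, with $n_0=d+1$ and $d\geq3$. Integrals, inner products and norms $\|\cdot\|_p$ refer to the uniform probability measure. The network is
\be
f(x)=\sum_{j=1}^n W^{(2)}_j\,\sigma\big(W^{(1)}_j\cdot x\big)\, ,\qquad \sigma(z)=\max\{z,0\}\, .
\ee
Under the strategy $s\in[0,1]$ of Ref.~\cite{yaida}, the weights start as independent centered Gaussians with variances $C_W^{(1)}/n_0$ and $C_W^{(2)}/n^{1+s}$. The two layers have learning rates $n^s\eta_0\lambda_W^{(1)}/n_0$ and $\eta_0\lambda_W^{(2)}/n$. The five hyperparameters $C_W^{(\ell)},\lambda_W^{(\ell)},\eta_0$ are arbitrary positive numbers. They may depend on the task and on $s$, but not on $n$.

Both layers are trained by gradient flow toward a target $y$. We track the residual, the loss, and the time-averaged loss,
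\be
\rho\equiv y-f\, ,\qquad \cL(t)\equiv\tfrac12\|\rho(t)\|_2^2\, ,\qquad \bL(t)\equiv\frac1t\int_0^t\cL(\tau)\,d\tau\, .
\ee
The last is the usual figure of merit in online learning.

To remove the constants, measure time in units where $\eta_0\lambda_W^{(1)}\lambda_W^{(2)}/n_0=1$. Drop the factor $L=2$ from the coupling, and set
\be
\gamma\equiv\frac1{n^{1-s}}\, ,\quad g^2\equiv\frac{n_0\gamma}{\lambda_W^{(1)}\lambda_W^{(2)}}\, ,\quad w_j\equiv\sqrt{\frac{n_0}{\lambda_W^{(1)}}}\,W^{(1)}_j\, ,\quad a_j\equiv\sqrt{\frac{n^{1+s}}{\lambda_W^{(2)}}}\,W^{(2)}_j\, .
\ee
Write $\theta_j=(a_j,w_j)$ and $u_j=w_j/|w_j|$, and define $(S\phi)(w)\equiv\int\phi(x)\sigma(w\cdot x)\,dx$. Functions on the sphere are extended to $\mathbb{R}^{n_0}$ with degree-one homogeneity, and $\nabla$ is the Euclidean gradient of the extension. With the potential $V\equiv S\rho$, the model reads\footnote{By a solution we mean any locally absolutely continuous curve that obeys \eqref{eq:flow} at almost every time, where the equation for $\dot w_j$ is required only when $w_j\neq0$. Filippov solutions qualify, and our results hold for every solution. At almost every time with $w_j=0$ we have $\dot\theta_j=0$. Such neurons drop out of the identities below, and we omit them from \eqref{eq:mu}.}
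\be\label{eq:flow}
f(x)=\frac1{gn}\sum_j a_j\sigma(w_j\cdot x)\, ,\qquad \dot a_j=gV(w_j)\, ,\qquad \dot w_j=g\,a_j\nabla V(w_j)\, .
\ee
For $\phi\in L^2$, the chain rule gives
\be\label{eq:identities}
\dot\cL=-\frac1{g^2n}\sum_j|\dot\theta_j|^2\, ,\qquad \frac{d}{dt}\langle\rho,\phi\rangle=-Q_t(V,S\phi)\, .
\ee
Here the neural tangent kernel (NTK) appears through the form
\be
Q_t(V,U)\equiv\int\nabla V\cdot\nabla U\,d\mu^{(1)}_t+\int VU\,d\mu^{(2)}_t\, ,
\ee
built from the two measures
\be\label{eq:mu}
\mu^{(1)}_t\equiv\frac1n\sum_j a_j^2\,\delta_{u_j}\, ,\qquad \mu^{(2)}_t\equiv\frac1n\sum_j|w_j|^2\,\delta_{u_j}\, .
\ee
At initialization, the means of these measures have constant densities $A_1=\E a_j^2$ and $A_2=\E|w_j|^2$. We write $Q^\circ$ for the form built from the means.

The operator $S$ multiplies spherical harmonics of degree $m$ by a number $\sigma_m$~\cite{bach}. We have $\sigma_1>0$, $\sigma_m=0$ for odd $m\geq3$, and
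\be\label{eq:sigma}
\sigma_m=c_d\,(-1)^{m/2-1}\frac{\Gamma\big(\frac{m-1}2\big)}{\Gamma\big(\frac{m+d+2}2\big)}\, ,\qquad |\sigma_m|\asymp(1+m)^{-\frac{d+3}2}\qquad\text{for even } m\, .
\ee
Thus $f$ lies in the closed span $\mathcal V$ of the harmonics of degree one and of even degree. The frozen NTK $\Theta$ is defined by $\langle\rho,\Theta\phi\rangle=Q^\circ(S\rho,S\phi)$. Its eigenvalues on $\mathcal V$ are, as in Ref.~\cite{bietti},
\be\label{eq:Theta}
\Theta_m=\sigma_m^2\big\{A_2+A_1[1+m(m+d-1)]\big\}\asymp(1+m)^{-(d+1)}\, .
\ee

We work one octave of frequencies at a time. Fix a smooth nonincreasing $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The letter $k$ always ranges over $1,2,4,\ldots$. Let $P_1$ project onto degrees $m\leq1$, and for $k\geq2$ let $P_k$ multiply degree $m$ by $\chi(m/k)-\chi(2m/k)$. Then $0\leq P_k\leq1$ and $\sum_kP_k=1$. Let $B(v,h)$ be the cap with center $v$ and angular radius $h$, and set $\osc G(v)\equiv\sup_{u\in B(v,h)}|G(u)-G(v)|$.

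\begin{lemma}\label{lem:harmonic}
Let $p\in\{1,2,\infty\}$, $\tau\geq0$ and $0<h\leq1$.

(i) For $\phi\in\mathcal V$, $\|e^{-\tau\Theta}P_k\phi\|_p\leq Ce^{-c\tau/k^{d+1}}\|P_k\phi\|_p$. The integral kernel of $S^2P_ke^{-\tau\Theta}$ has $L^1$ norm at most $Ck^{-(d+3)}e^{-c\tau/k^{d+1}}$ in either variable.

(ii) If $G$ is a polynomial of degree at most $4k$ on the sphere, then $\|\nabla G\|_p\leq Ck\|G\|_p$. Moreover, $\|\osc G\|_p$ is at most $Ckh\|G\|_p$ when $kh\leq1$, and at most $C(kh)^{d/p}\|G\|_p$ when $kh\geq1$.
\end{lemma}

It remains to specify the target. Throughout, we assume
\be\label{eq:range}
\frac32\leq\nu<\frac{d+1}2\, .
\ee
We call an even function $y\in L^2$ \textit{uniformly rough of order $\nu$} if, for all large $k$,
\be\label{eq:rough}
\|P_ky\|_2\geq ck^{-\nu}\, ,\qquad \|SP_ky\|_\infty\leq C\sqrt{\log 2k}\;k^{-\nu-\frac{d+3}2}\, .
\ee
The second condition says that no single neuron correlates unusually well with an octave of $y$. By \eqref{eq:sigma}, it also implies $\|P_ky\|_2\leq C\sqrt{\log2k}\,k^{-\nu}$. Our main example is the Gaussian field
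\be\label{eq:field}
y=\sum_{m\ \mathrm{even}}(1+m)^{-\nu-\frac d2}\sum_i\xi_{m,i}Y_{m,i}\, ,
\ee
with orthonormal harmonics $Y_{m,i}$ and independent standard Gaussians $\xi_{m,i}$. It is drawn once and then held fixed.

\begin{lemma}\label{lem:field}
The field \eqref{eq:field} is almost surely uniformly rough of order $\nu$.
\end{lemma}

Constants $c,C$ may depend on the task, on $s$ and on the hyperparameters. The symbol $\lesssim$ hides such constants and fixed powers of $\log n$. From \S\ref{sec:strong} on, it hides powers of $\log(nt)$. ``With high probability'' means with probability $1-o(1)$ over the initialization as $n\to\infty$. Finally, we define the strong-coupling scale
\be\label{eq:Lambda}
\Lambda\equiv\gamma^{-\frac1{d+3-2\nu}}\, ,\qquad\text{so that}\qquad g\asymp\Lambda^{-b}\, ,\qquad b\equiv\frac{d+3}2-\nu>1\, .
\ee
Note that $\Lambda\geq n^{1/d}$ exactly when $s\leq s^\star$.

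\section{Following the Weakly-Coupled Flow}\label{sec:weak}
We first solve the flow with a frozen NTK (\S\ref{subsec:frozen}). We then show that the true NTK acts like the frozen one at frequency $K$ while the neurons have moved much less than $1/K$ (\S\ref{subsec:quad}). Finally, we check that they do move that little (\S\ref{subsec:loop}).

\subsection{The Frozen Flow}\label{subsec:frozen}
The size of the initial residual in the $k$-th octave is
\be
E_k\equiv k^{-\nu}+n^{-s/2}k^{-3/2}\, ,
\ee
in the following sense. We use the same formula for real arguments.

\begin{lemma}\label{lem:init}
With high probability, $\max_j|\theta_j(0)|\leq C\sqrt{\log n}$ and
\begin{align}
\|P_k\rho(0)\|_2&\leq C\log(nk)\,E_k&&\text{for all }k\, ,\label{eq:I1}\\
\|P_k\rho(0)\|_2&\geq c\,E_k&&\text{for }\log n\leq k\leq n\, ,\label{eq:I2}\\
k\|P_kS\rho(0)\|_\infty&\leq C\log(nk)\Big[k^{-\frac{d+1}2}E_k+n^{-\frac{1+s}2}k^{-2}\Big]&&\text{for all }k\, .\label{eq:I3}
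\end{align}
In particular, $\cL(0)\lesssim1$.
\end{lemma}

We work on this event from now on. Let $\rho^\circ(t)\equiv e^{-t\Theta}\rho(0)$ and $V^\circ\equiv S\rho^\circ$. Fix a real number $K\in[1,n^{1/d}]$ and put $T\equiv K^{d+1}$. Then
\be\label{eq:frozenloss}
E_K\lesssim\|\rho^\circ(t)\|_2\lesssim E_K\qquad\text{for}\quad T/2\leq t\leq T\, .
\ee
For the upper bound, sum \eqref{eq:I1} against $e^{-c(K/k)^{d+1}}$. For the lower bound, use \eqref{eq:I2} in an octave $k\asymp K\log n$, where $t\Theta_m$ is bounded.

To control every neuron, we need a sup-norm of the potential. We use
\be
N(V)\equiv\sum_k\Big(1+\frac kK\Big)^{1/4}k\,\|P_kV\|_\infty\, .
\ee
Cauchy--Schwarz and \eqref{eq:sigma} give $k\|P_kS\rho\|_\infty\leq Ck^{-1/2}\|\rho\|_2$, so $N(V)$ is bounded along the flow. By Lemma~\ref{lem:harmonic}(i) and \eqref{eq:I3},
\be\label{eq:frozenN}
\int_0^TN(V^\circ)\,dt\leq C\sum_k\Big(1+\frac kK\Big)^{1/4}\min\{k,K\}^{d+1}\,k\|P_kS\rho(0)\|_\infty\lesssim K^{\frac{d+1}2}E_K\, .
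\ee
Indeed, up to logarithms, the bounds on the summands grow geometrically for $k\leq K$ by \eqref{eq:range}, and decay geometrically for $k\geq K$. At $k\asymp K$, the second term of \eqref{eq:I3} is at most a constant times the first, because $K^d\leq n$.

\subsection{Quadrature with Moving Neurons}\label{subsec:quad}
For the rest of this section let $s<1$. Put $\omega\equiv e^{\sqrt{\log n}}$, which is $n^{o(1)}$ but exceeds every fixed power of $\log n$. Define
\be\label{eq:scales}
K_*\equiv\frac{\min\{\Lambda,n^{1/d}\}}{\omega}\, ,\qquad h\equiv\frac{\omega^{-1/2}}{K_*}\, ,\qquad \Delta\equiv\frac{\omega^{-3/4}}{K_*}\, ,\qquad \delta\equiv\omega^{-1/8}\, .
\ee
A cap of radius $h$ contains many neurons, and it is small compared with the wavelength $1/K_*$.

\begin{lemma}\label{lem:caps}
With high probability, the following holds for all configurations with $\max_j|\theta_j-\theta_j(0)|\leq\Delta$. Every cap $B$ of radius $h$ satisfies $\big|\mu^{(i)}(B)/|B|-A_i\big|\leq\delta$ for $i=1,2$.
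\end{lemma}

Consider such a configuration, and let $1\leq K\leq K_*$, so that $Kh\leq\delta^4$. For continuous $F$, Fubini's theorem gives $\int F\,d\mu^{(i)}=\int dv\,|B|^{-1}\int_{B(v,h)}F\,d\mu^{(i)}$. Replacing $F$ by $F(v)$ in the inner integral yields
\be\label{eq:quad0}
\Big|\int F\,d\mu^{(i)}-A_i\int F\Big|\leq\delta\|F\|_1+C\|\osc F\|_1\, .
\ee
We apply this to $F=\nabla V\cdot\nabla U$, where $U$ is a polynomial of degree at most $2k$. Pointwise,
\be
\osc F\leq\|\nabla V\|_\infty\,\osc\nabla U+|\nabla U|\,\|\osc\nabla V\|_\infty\, .
\ee
Lemma~\ref{lem:harmonic}(ii) gives $\|\nabla V\|_\infty\leq CN(V)$. Since $\min\{1,kh\}\leq(kh)^{1/4}\leq\delta(k/K)^{1/4}$ in each octave, it also gives $\|\osc\nabla V\|_\infty\leq C\delta N(V)$. The components of $\nabla U$ are polynomials of degree at most $2k+1$. For $p\in\{1,2\}$ we have $d/p\geq1$, so the same lemma gives
\be
\|\nabla U\|_1\leq Ck\|U\|_p\, ,\qquad \|\osc\nabla U\|_1\leq C\delta\Big(1+\frac kK\Big)^{d/p}k\|U\|_p\, .
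\ee
The same bounds hold without the gradients, which takes care of $F=VU$. Altogether,
\be\label{eq:quad}
\big|(Q-Q^\circ)(V,U)\big|\leq C\delta\Big(1+\frac kK\Big)^{d/p}N(V)\;k\|U\|_p\qquad\text{for}\quad p\in\{1,2\}\, .
\ee

\subsection{Closing the Loop}\label{subsec:loop}
Let $t_1$ be the first time at which some $\theta_j$ has moved by $\Delta$, or infinity if there is none. For $1\leq K\leq K_*$ and $T=K^{d+1}$, put
\be
X\equiv\int_0^{\min\{T,t_1\}}N(V(t))\,dt<\infty\, .
\ee
For a polynomial $\phi\in\mathcal V$, differentiate $\langle\rho(\tau),e^{-(t-\tau)\Theta}\phi\rangle$ in $\tau$ and use \eqref{eq:identities}. This gives
\be\label{eq:duhamel}
\langle\rho(t)-\rho^\circ(t),\phi\rangle=-\int_0^t(Q_\tau-Q^\circ)\big(V(\tau),Se^{-(t-\tau)\Theta}\phi\big)\,d\tau\, .
\ee

First let $\phi$ be the integral kernel of $SP_k$ centered at a point $v$. The left-hand side is then $P_k(V-V^\circ)(v)$, and the test function on the right is the kernel of $S^2P_ke^{-(t-\tau)\Theta}$. By \eqref{eq:quad} with $p=1$ and Lemma~\ref{lem:harmonic}(i), for $t\leq t_1$,
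\be
k\|P_k(V-V^\circ)(t)\|_\infty\leq C\delta\Big(1+\frac kK\Big)^{d}\int_0^t\frac{e^{-c(t-\tau)/k^{d+1}}}{k^{d+1}}\,N(V(\tau))\,d\tau\, .
\ee
Integrate over $t\leq\min\{T,t_1\}$. The fraction integrates to at most $C\min\{1,K/k\}^{d+1}$, so the result is at most $C\delta(1+k/K)^{-1}X$. Multiplying by $(1+k/K)^{1/4}$ and summing over $k$, we get
\be
X\leq\int_0^TN(V^\circ)\,dt+C\delta(\log n)X\, .
\ee
Since $\delta\log n\to0$, the bound \eqref{eq:frozenN} gives
\be\label{eq:X}
X\lesssim K^{\frac{d+1}2}E_K\, .
\ee

Now take $K=K_*$. By \eqref{eq:Lambda} and $gn^{-s/2}\asymp n^{-1/2}$,
\be\label{eq:move}
gX\lesssim\frac1{K_*}\left[\Big(\frac{K_*}\Lambda\Big)^b+\Big(\frac{K_*}{n^{1/d}}\Big)^{d/2}\right]\leq\frac2{\omega K_*}\, .
\ee
The flow obeys $|\dot\theta_j|\leq g\|\nabla V\|_\infty|\theta_j|$. Hence, up to time $\min\{K_*^{d+1},t_1\}$, each neuron moves by at most $|\theta_j(0)|(e^{CgX}-1)\lesssim\omega^{-1/4}\Delta$. This is less than $\Delta$ for large $n$, so $t_1>K_*^{d+1}$.

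Finally, return to a general $K\leq K_*$. In \eqref{eq:duhamel} take $\phi=P_k\phi'$ with $\phi'\in\mathcal V$ and $\|\phi'\|_2=1$. The test function has $L^2$ norm at most $Ck^{-(d+3)/2}e^{-c(t-\tau)/k^{d+1}}$. Use \eqref{eq:quad} with $p=2$, take the supremum over $\phi'$, integrate in $t$ and sum over $k$:
\be\label{eq:L2}
\frac1T\int_0^T\|\rho-\rho^\circ\|_2\,dt\leq\frac{C\delta X}T\sum_k\Big(1+\frac kK\Big)^{\frac d2}\frac{\min\{k,K\}^{d+1}}{k^{(d+1)/2}}\leq\frac{C\delta X}{K^{(d+1)/2}}\lesssim\delta E_K\, .
\ee
The norm $\|\rho\|_2$ is nonincreasing. Averaging over $[T/2,T]$ and using \eqref{eq:frozenloss} therefore gives $\|\rho(T)\|_2\lesssim E_K$ and $\|\rho(T/2)\|_2\gtrsim E_K$. We have proved the following.\footnote{For the frozen flow, both terms in Proposition~\ref{prop:weak} are expected from kernel theory. Ref.~\cite{chen} studies the slow rate caused by the random initial output. The new point is the range of validity. The usual lazy-training argument~\cite{lazy} bounds the change of the NTK in operator norm, and the rates obtained for gradient flow by NTK methods in Ref.~\cite{welper} fall short of best approximation. Here $K^{d+o(1)}$ neurons suffice to learn $K^d$ modes, as long as $K\leq\Lambda/\omega$.}

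\begin{proposition}\label{prop:weak}
Let $y$ be uniformly rough of order $\nu$ and let $s<1$. With high probability, for all $1\leq t\leq K_*^{d+1}/2$, the loss $\cL(t)$ is within a fixed power of $\log n$ of
$t^{-2\nu/(d+1)}+n^{-s}t^{-3/(d+1)}$.
\end{proposition}

\section{Bounding the Strongly-Coupled Flow}\label{sec:strong}
The two terms of \eqref{eq:move} stop our analysis at $\Lambda$ and at $n^{1/d}$. We now show that they stop the network too. Fitting high frequencies takes large weights (\S\ref{subsec:norm}) and many neurons (\S\ref{subsec:width}). Neither argument is perturbative, and both apply to every $s\in[0,1]$.

\subsection{The Cost in Norm}\label{subsec:norm}
Suppose $f=\sum_jc_j\sigma(u_j\cdot x)$, with unit vectors $u_j$ and $\sum_j|c_j|\leq R$ for some $R\geq2$. Then $\langle f,P_ky\rangle\leq R\|SP_ky\|_\infty$, whereas $\langle y,P_ky\rangle\geq\|P_ky\|_2^2$. By Cauchy--Schwarz and \eqref{eq:rough}, for large $k$,
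\be
\|y-f\|_2\geq\|P_ky\|_2-R\,\frac{\|SP_ky\|_\infty}{\|P_ky\|_2}\geq k^{-\nu}\Big(c-CR\sqrt{\log2k}\;k^{-b}\Big)\, .
\ee
Choosing $k^b$ comparable to a large multiple of $R\sqrt{\log R}$ gives
\be\label{eq:capacity}
\|y-f\|_2^2\geq c\big(R\sqrt{\log R}\big)^{-2\nu/b}\, .
\ee

Along the flow, $\sum_j|c_j|\leq M/(2g)$ with $M\equiv\frac1n\sum_j|\theta_j|^2$. The first identity in \eqref{eq:identities} limits how fast $M$ can grow. By Cauchy--Schwarz and an integration by parts,
\begin{align}
\sqrt{M(t)}-\sqrt{M(0)}\leq g\int_0^t\sqrt{-\dot\cL}\,d\tau&\leq g\left[\int_0^t\frac{d\tau}{1+\tau}\int_0^t(1+\tau)(-\dot\cL)\,d\tau\right]^{1/2}\notag\\
&\leq g\sqrt{\log(1+t)\,\big[\cL(0)+t\bL(t)\big]}\, .\label{eq:path}
\end{align}
Since $M(0)$, $\cL(0)$ and $g$ are all $\lesssim1$, we may take
\be\label{eq:R}
R\lesssim\frac1g+g\,t\bL(t)\, .
\ee
Insert this into \eqref{eq:capacity}. We then use $\bL\geq\cL$ and distinguish which term of \eqref{eq:R} is larger. If it is the first, then $\bL\gtrsim g^{2\nu/b}$. If it is the second, then $\bL^{\,1+2\nu/b}\gtrsim(gt)^{-2\nu/b}$. This proves the following.\footnote{Playing the growth of the weights against an approximation bound is an idea of Wojtowytsch and E~\cite{we}, who used it to exhibit a curse of dimensionality in mean-field training. Their estimate lets $M$ grow almost linearly in $t$, which is too weak to separate the strategies here. The weight $1+\tau$ in \eqref{eq:path} replaces $t$ by $t\bL$ and makes the bound self-consistent.}

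\begin{proposition}\label{prop:norm}
Let $y$ be uniformly rough of order $\nu$. With high probability, for all $t\geq1$,
\be\label{eq:strong}
\cL(t)\gtrsim\Big[\frac1g+g\,t\bL(t)\Big]^{-2\nu/b}\qquad\text{and}\qquad
\bL(t)\gtrsim\min\Big\{\Lambda^{-2\nu},\ \big(\sqrt\gamma\,t\big)^{-\frac{4\nu}{2\nu+d+3}}\Big\}\, .
\ee
The two entries of the minimum cross at $t=\Lambda^{d+3}$.
\end{proposition}

\subsection{The Cost in Width}\label{subsec:width}
Now let $y$ be the Gaussian field \eqref{eq:field}. We use a counting argument of a classical kind, cf.\ Ref.~\cite{maiorov}. Fix $n$ and a power of two $R\geq2$. Choose $k$ with $k^d\asymp A\,n\log(nR)$, where $A$ is a large constant.

The width-$n$ networks with $\sum_j|c_j|\leq R$ have a $k^{-\nu-1}$-net in $L^2$ of size $(CnRk)^{Cn}$, obtained by discretizing each $c_j$ and $u_j$. For large $n$ this size is at most $e^{C'n\log(nR)}$, with $C'$ independent of $A$.

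On the other hand, the even degrees in $[k,2k]$ carry at least $ck^d$ independent Gaussian coefficients of $y$, each with standard deviation at least $ck^{-\nu-d/2}$. Bound their joint density by its maximum and multiply by the volume of a ball. For a small constant $c_0$ and any fixed $f$, the probability that $\|y-f\|_2\leq c_0k^{-\nu}$ is then at most $e^{-ck^d}$.

For large $A$, a union bound over the net gives a failure probability of at most $(nR)^{-n}$. This is summable in $n$ and $R$. By Borel--Cantelli, almost surely, for all large $n$ and all $R\geq2$, every such network satisfies
\be\label{eq:approx}
\|y-f\|_2^2\geq c\,\big[n\log(nR)\big]^{-2\nu/d}\, .
\ee
By \eqref{eq:R}, we may take $R\leq(nt)^C$ along the flow. This gives our last ingredient.

\begin{proposition}\label{prop:width}
For almost every draw of \eqref{eq:field}, with high probability, $\cL(t)\gtrsim n^{-2\nu/d}$ for all $t\geq1$.
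\end{proposition}

\section{Ranking the Strategies}\label{sec:rank}
We can now assemble the learning curve. The time at which the resolution approaches the neuron spacing is
\be
T_n\equiv\tfrac12\big(n^{1/d}/\omega\big)^{d+1}=n^{1+\frac1d-o(1)}\, .
\ee
Below, every $o(1)$ is as $n\to\infty$ and is uniform in $t$.

\begin{theorem}[Learning curve]\label{thm:curve}
Consider the gradient flow of \S\ref{sec:review} with any $s\in[0,1]$ and any positive hyperparameters. Let $d\geq3$ and $\frac32\leq\nu<\frac{d+1}2$, and let $y$ be uniformly rough of order $\nu$. With high probability, for all $1\leq t\leq\min\{T_n,\Lambda^{d+3}\}$, both $\cL(t)$ and $\bL(t)$ are within a factor $n^{o(1)}$ of
\be\label{eq:curve}
t^{-\frac{2\nu}{d+1}}+n^{-s}\,t^{-\frac3{d+1}}+\Lambda^{-2\nu}\, .
\ee
Moreover, $\bL(t)\gtrsim(\sqrt\gamma\,t)^{-4\nu/(2\nu+d+3)}$ for all $t\geq\Lambda^{d+3}$.
\end{theorem}

\begin{proof}
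The last claim is part of Proposition~\ref{prop:norm}. It suffices to prove \eqref{eq:curve} for $\cL$. The claim for $\bL$ follows by integration, since $\cL(0)\lesssim1$ and both decay exponents are less than one.

If $s\leq s^\star$, then $K_*^{d+1}/2=T_n$ and $\Lambda\geq n^{1/d}$. The third term is dominated by the first, and Proposition~\ref{prop:weak} gives the claim.

If $s^\star<s<1$, the second term is dominated by the first for $t\leq T_n$. Proposition~\ref{prop:weak} gives the claim up to the time $K_*^{d+1}/2=\Lambda^{d+1}n^{-o(1)}$. From then on, \eqref{eq:curve} equals $n^{o(1)}\Lambda^{-2\nu}$, and the upper bound holds because $\cL$ is nonincreasing. Integrating the upper bound, for $t\leq\Lambda^{d+3}$ we get
\be
t\bL(t)\leq n^{o(1)}\Lambda^{d+3-2\nu}=n^{o(1)}/\gamma\, .
\ee
The first inequality in \eqref{eq:strong} now gives $\cL(t)\geq n^{-o(1)}\Lambda^{-2\nu}$.

If $s=1$, then $\Lambda=1$ and only $t=1$ is at issue. The claim follows from $\cL(0)\lesssim1$ and \eqref{eq:strong}.
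\end{proof}

At $t=T_n$, the theorem gives the loss of the final network as
\be\label{eq:tent}
\cL(T_n)=n^{-\min\left\{s+\frac3d,\ \frac{2\nu(1-s)}{d+3-2\nu}\right\}+o(1)}\qquad\text{for}\quad 0\leq s\leq1-\frac{d+1}{d+3}(1-s^\star)\, .
\ee
The exponent rises linearly to $2\nu/d$ at $s^\star$ and then falls. By \eqref{eq:approx}, on the Gaussian task no width-$n$ network with polynomially bounded weights has a better exponent, however it is found.

A fair ranking should let each strategy divide its resources as it likes. The cost of an update is proportional to $n$, and $t$ plays the role of the number of updates, so we measure compute by $nt$.

\begin{theorem}[Unique winner]\label{thm:winner}
In the setting of Theorem~\ref{thm:curve}, assume also that $\nu>\frac{d-1}2$, and put $\alpha\equiv2\nu/(2d+1)$. For almost every draw of the target \eqref{eq:field}, the following hold with high probability.

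(i) If $s=s^\star$, then $\bL(t)\geq(nt)^{-\alpha-o(1)}$ for all $t\geq1$. At $t=T_n$, both $\cL$ and $\bL$ equal $(nt)^{-\alpha+o(1)}$.

(ii) If $s\in[0,1]$ and $s\neq s^\star$, then $\bL(t)\geq(nt)^{-\alpha+\varepsilon}$ for all $t\geq1$, where $\varepsilon=\varepsilon(d,\nu,s)>0$.
\end{theorem}

\begin{proof}
Put $\beta\equiv2\nu/(d+1)$ and $\beta'\equiv4\nu/(2\nu+d+3)$. The extra assumption says exactly that $\beta'<\beta$. Since $\gamma\leq1$, Theorem~\ref{thm:curve} gives $\bL(t)\geq n^{-o(1)}t^{-\beta}$ for every $s$ and all $t\leq T_n$. Proposition~\ref{prop:width} gives $\bL(t)\gtrsim n^{-2\nu/d}$ for all $t$.

Write $t=n^\kappa$ and $\kappa_\star=1+1/d$. By these two bounds, the exponent $-\log\bL/\log(nt)$ is at most $o(1)$ plus
\be
\frac{\beta\kappa}{1+\kappa}\quad\text{for }t\leq T_n\, ,\qquad\qquad\frac{\beta\kappa_\star}{1+\kappa}\quad\text{for }t\geq T_n\, .
\ee
The first expression increases in $\kappa$, the second decreases, and both equal $\alpha$ at $\kappa_\star$. Together with Theorem~\ref{thm:curve} at $t=T_n$, this proves (i). It also proves (ii) outside any fixed window $|\kappa-\kappa_\star|\leq\varepsilon_1$.

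Now let $s\neq s^\star$. If $s<s^\star$, then \eqref{eq:curve} gives $\bL(T_n)\geq n^{-s-3/d-o(1)}$, and $s+3/d<2\nu/d$. If $s>s^\star$, then \eqref{eq:strong} gives $\bL(T_n)\gtrsim\min\{\Lambda^{-2\nu},T_n^{-\beta'}\}$, where $\Lambda$ is a smaller power of $n$ than $n^{1/d}$. In either case $\bL(T_n)\geq n^{-2\nu/d+4\varepsilon_1}$ for some $\varepsilon_1>0$.

Since $\bL$ is nonincreasing and $t\bL$ is nondecreasing, we get $\bL(t)\geq n^{-2\nu/d+3\varepsilon_1-o(1)}$ throughout the window $|\kappa-\kappa_\star|\leq\varepsilon_1$. In that window $(nt)^{-\alpha}\leq n^{-2\nu/d+\varepsilon_1}$, because $\alpha<1$. This proves (ii).
\end{proof}

\begin{corollary}
For every $s\in[0,1)$ there is a fixed task on which $s$ is the unique winner in the sense of Theorem~\ref{thm:winner}.
\end{corollary}

\begin{proof}
Choose an integer $d$ with $2<d(1-s)<4$, and set $\nu=(3+ds)/2$. Then $d\geq3$, $\nu\geq\frac32$, $d-1<2\nu<d+1$, and $s^\star=s$.
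\end{proof}

For example, $d=6$ and $\nu=3$ select $s^\star=1/2$.\footnote{The assumption $\nu>\frac{d-1}2$ enters because gradient flow lets a growing NTK speed up training at no cost, whereas discrete updates would need a smaller step. To model that cost, multiply both learning rates by $\min\{1,\Xi/M(t)\}$ for a constant $\Xi>A_1+A_2$. With high probability this factor equals one throughout \S\ref{sec:weak}. At all times we now have $|\dot M|\leq2g(-\Xi\dot\cL)^{1/2}$, so \eqref{eq:R} improves to $R\lesssim1/g+(t\bL)^{1/2}$. Then $\bL\gtrsim\min\{\Lambda^{-2\nu},t^{-2\nu/(d+3)}\}$, and the proof of Theorem~\ref{thm:winner} runs with $\beta'=2\nu/(d+3)$. For this flow, the theorem holds on the whole range \eqref{eq:range}.} The family splits into four parts.
\begin{itemize}
\item Too weakly coupled: $s<s^\star$.\\
The frozen NTK describes training all the way to $T_n$. The initial output weights are larger than the task requires, and near $T_n$ the loss is dominated by what remains of the initial output.\footnote{This penalty belongs to the family as defined in Ref.~\cite{yaida}. If the initial output is subtracted from the network, the same proofs apply with $E_k=k^{-\nu}$ and the second term of \eqref{eq:curve} disappears. All $s\leq s^\star$ then attain the exponent $\alpha$, and all $s>s^\star$ still fall short of it.}

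\item Matched: $s=s^\star$.\\
The strong-coupling scale coincides with the inverse neuron spacing. The loss follows $t^{-\beta}$ down to the approximation limit of the network.

\item Too strongly coupled: $s^\star<s<1$.\\
At frequency $\Lambda$, rearranging the neurons no longer suffices and the weights have to grow. The loss stays on a plateau from $t\approx\Lambda^{d+1}$ until at least $t\approx\Lambda^{d+3}$, although the neurons have barely moved when the plateau begins.

\item Maximal update: $s=1$.\\
The coupling is strong from the start, and $\bL(t)\gtrsim t^{-\beta'}$ at all times. For $\nu>\frac{d-1}2$, this is a slower power law than the kernel rate $t^{-\beta}$.\footnote{In a solvable model, Bordelon et al.~\cite{bap} find that feature learning improves a kernel exponent $\beta<1$ to $2\beta/(1+\beta)$. Our tasks have $\beta<1$, and our bound excludes that improvement for this network when $\beta$ is computed from the NTK. The exponent $\beta'$ does equal their expression evaluated at $2\nu/(d+3)$, which is the exponent of the last-layer kernel alone.}
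\end{itemize}

Several questions remain open. Beyond the range of \eqref{eq:curve}, our ranking concerns the time-averaged loss, and we have no matching upper bound at strong coupling. We have not treated finite samples, finite step sizes, biases or deeper networks. Our targets also have no low-dimensional structure for representation learning to exploit, and we do not exhibit a task that selects $s=1$. Within these limits, no strategy in the family is best for all tasks, and the best one is the one whose coupling becomes strong at the finest scale that the network can resolve.

\appendix

\section{Checking the Ingredients}\label{app}
Here we prove the harmonic estimates (\S\ref{app:harmonic}) and the three probabilistic lemmas (\S\ref{app:prob}).

\subsection{Harmonic Estimates}\label{app:harmonic}
We use the following localization theorem~\cite{npw,daixu}. Let $\psi$ be smooth, supported in $[0,8]$, and constant near $0$. Then the integral kernel $\Psi$ of the multiplier $\psi(m/k)$ satisfies
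\be\label{eq:local}
|\Psi(u,v)|+k^{-1}|\nabla_u\Psi(u,v)|\leq C_d\,\|\psi\|_{C^J}\,k^d\,\big[1+k\,\mathrm{dist}(u,v)\big]^{-d-1}\, ,
\ee
where $J$ depends only on $d$. In particular, $\Psi$ has $L^1$ norm at most $C\|\psi\|_{C^J}$ in either variable, and the same bound holds for the norm of the multiplier on every $L^p$.

\begin{proof}[Proof of Lemma~\ref{lem:harmonic}]
(i) For $k\leq4$ the claims concern fixed finite-dimensional spaces on which $\Theta$ is positive. Let $k\geq8$, so that only even degrees occur. Formulas \eqref{eq:sigma} and \eqref{eq:Theta} extend $\sigma_m^2$ and $\Theta_m$ to smooth positive functions of real $m\geq2$. The sign in \eqref{eq:sigma} has been squared away. By Stirling's formula and Cauchy's estimates, their $i$-th derivatives are $O(m^{-d-3-i})$ and $O(m^{-d-1-i})$.

Let $\psi_0$ be smooth, equal to one on $[\frac12,2]$, and supported in $[\frac14,4]$. The functions
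\be
z\mapsto\psi_0(z)\,e^{-\tau\Theta_{kz}}\qquad\text{and}\qquad z\mapsto k^{d+3}\sigma_{kz}^2\,[\chi(z)-\chi(2z)]\,e^{-\tau\Theta_{kz}}
\ee
have $C^J$ norms at most $Ce^{-c\tau/k^{d+1}}$. Both claims follow from \eqref{eq:local}. Restricting a multiplier to even degrees replaces its kernel by the even part, which does not increase the $L^1$ norm.

(ii) The kernel $\Psi$ of $\chi(m/4k)$ reproduces $G$. The gradient bound follows from \eqref{eq:local} and Schur's test. So does the oscillation bound for $kh\leq1$, because the right-hand side of \eqref{eq:local} changes by a bounded factor within a cap of radius $h$. For $kh\geq1$ and $p=\infty$ there is nothing to prove. For $kh\geq1$ and $p<\infty$, H\"older's inequality gives
\be
\sup_{B(v,h)}|G|^p\leq C\int\sup_{u\in B(v,h)}|\Psi(u,u')|\;|G(u')|^p\,du'\, .
\ee
By \eqref{eq:local}, the supremum on the right integrates over $v$ to at most $C(kh)^d$.
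\end{proof}

The gradient bound has a further consequence. The supremum of a polynomial of degree at most $2k$ is at most twice its maximum over a $(c/k)$-net of the sphere, and such a net has $O(k^d)$ points.

\subsection{Probabilistic Estimates}\label{app:prob}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
The variable $\|P_ky\|_2^2$ is a weighted sum of squared Gaussians. It has mean $\asymp k^{-2\nu}$ and relative variance $O(k^{-d})$, so Chebyshev's inequality and Borel--Cantelli give the first bound in \eqref{eq:rough}. At each point, $SP_ky$ is a centered Gaussian with variance $O(k^{-2\nu-d-3})$. A union bound over the net and Borel--Cantelli give the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
All quantities are taken at $t=0$. The bound on $\max_j|\theta_j|$ is a Gaussian tail estimate. The contributions of $y$ to \eqref{eq:I1} and \eqref{eq:I3} are controlled by \eqref{eq:rough}.

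Write $P_kf=\sum_j\zeta_j$, with one term per neuron. The $\zeta_j$ are independent, identically distributed and centered, and $\|\zeta_j\|_2$ is a deterministic multiple of $|a_j||w_j|$. The covariance operator $\Sigma$ of $P_kf$ is a constant times $n^{-s}P_k^2S^2$. Hence $\mathrm{tr}\,\Sigma\asymp n^{-s}k^{-3}$ and $\|\Sigma\|\leq Ck^{-d}\,\mathrm{tr}\,\Sigma$. Markov's inequality gives \eqref{eq:I1}, because $\sum_k[\log(nk)]^{-2}=o(1)$.

Next, $\|P_k\rho\|_2^2$ has mean $\|P_ky\|_2^2+\mathrm{tr}\,\Sigma\geq cE_k^2$ for large $k$. Its variance is at most
\be
C\big[n\,\E\|\zeta_1\|_2^4+\mathrm{tr}\,\Sigma^2+\|\Sigma\|\,\|P_ky\|_2^2\big]\leq C\big(n^{-1}+k^{-d}\big)\big(\E\|P_k\rho\|_2^2\big)^2\, .
\ee
Chebyshev's inequality and a union bound over the octaves $\log n\leq k\leq n$ give \eqref{eq:I2}.

Finally, let $\Phi$ be the integral kernel of $P_kS^2$, so that
\be
P_kSf(v)=\frac1{gn}\sum_ja_j|w_j|\,\Phi(u_j,v)\, ,\qquad\frac1{gn}\asymp n^{-\frac{1+s}2}\, .
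\ee
By \eqref{eq:sigma} and the addition formula, $\|\Phi(\cdot,v)\|_\infty\leq Ck^{-3}$ and $\|\Phi(\cdot,v)\|_2\leq Ck^{-3-d/2}$. The factors $a_j|w_j|$ are centered, subexponential and independent of the $u_j$. Bernstein's inequality and a union bound over the net therefore bound the sum by $C\log(nk)\,[\sqrt n\,k^{-3-d/2}+k^{-3}]$ for all $v$, except with probability $1/(nk)$. Summing these probabilities over $k$ gives \eqref{eq:I3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
Fix a $\Delta$-net of the sphere with at most $n^C$ points. Given a center $v$, let $v'$ be the nearest net point. If $w_j\neq0$, the angle between $w_j$ and $w_j(0)$ is at most $\pi\Delta/|w_j(0)|$. Put
\be
h_j^\pm\equiv h\pm\Delta\big(1+\pi/|w_j(0)|\big)\, ,
\ee
and regard caps of nonpositive radius as empty. A neuron with $u_j(0)\in B(v',h_j^-)$ has $w_j\neq0$ and $u_j\in B(v,h)$. A neuron with $u_j\in B(v,h)$ has $u_j(0)\in B(v',h_j^+)$. The two bracketing events depend only on the initialization.

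The ratio $|B(v,\lambda h)|/\lambda^d$ is nonincreasing in $\lambda$. Also, $\E|w_j(0)|^{-d}<\infty$ in $\mathbb{R}^{d+1}$, and $u_j(0)$ is independent of $a_j(0)$ and $|w_j(0)|$. For each of the weights $q_j=1$, $a_j(0)^2$ and $|w_j(0)|^2$, it follows that
\be
\E\big[q_j\,\mathbf 1\{u_j(0)\in B(v',h_j^\pm)\}\big]=|B|\,\big[\E q_j+O(\Delta/h)\big]\, .
\ee
For the same reasons, the $i$-th moment of the variable in brackets on the left is at most $C^i\,i!\,|B|$. By \eqref{eq:scales}, $\Delta/h=\omega^{-1/4}$ and $n|B|\geq c\,\omega^{d/2}$. Bernstein's inequality and a union bound over the net show that, with high probability, all the corresponding empirical averages differ from $|B|\,\E q_j$ by $\lesssim\omega^{-1/4}|B|$.

The current weights $a_j^2$ and $|w_j|^2$ differ from their initial values by $\lesssim\Delta$. By the case $q_j=1$, this changes $\mu^{(i)}(B)$ by $\lesssim\Delta|B|$. The total error in $\mu^{(i)}(B)/|B|$ is thus $\lesssim\omega^{-1/4}$, which is less than $\delta$ for large $n$.
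\end{proof}

\end{document}
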